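\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\entrp}[1]{H\left(#1\right)}
\newcommand{\diverg}[2]{D\left( #1 \Vert #2 \right)}
\newcommand{\Rinfo}{R_{\text{info}}}
\newcommand{\qmin}{q_{\min}}
\newcommand{\qmax}{q_{\max}}
\newcommand{\US}{U_{\set{S}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{An Elementary Proof of Divergence Scaling\\ for Distribution Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a memoryless target whose letter distribution is non-uniform on its finite support, the best one-to-one distribution matchers of block length $n$ have informational divergence $\frac12\log_2 n+O(1)$ and rates that approach the target entropy. This theorem of Kramer is given a short proof that replaces large deviation theory with the Cauchy--Schwarz and Chebyshev inequalities and yields explicit bounds for every $n$.
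\end{abstract}

\section{Introduction}
\label{sec:introduction}
A block distribution matcher (DM) assigns distinct strings of length $n$ to equally likely messages in order to imitate a memoryless source~\cite{schulte2022}. Such mappings are used to shape the inputs of communication channels~\cite{bocherer2015}. If the source is non-uniform on its finite support, then the smallest divergence of a DM grows as $\frac12\log_2 n$. Schulte and Geiger~\cite{schulte2017} proved this for two letters and Kramer~\cite[Thm.~3]{kramer2021} for all finite alphabets. Diedolo and Kramer~\cite{diedolo2026} recently carried the result over to invertible functions of memoryless sources.

The only proof we know of for all finite alphabets is that of~\cite{kramer2021}. It combines the structure of optimal codebooks, the lattice and non-lattice asymptotics of Bahadur and Ranga Rao~\cite{bahadur1960}, quantization to types, and a convergence rate for the conditional limit theorem. The purpose of this paper is to prove the same theorem with none of these tools, and with no normal approximation or Stirling formula. Our main step is to count likely strings by appending one letter to them. A single letter has little effect on a symmetric function, and one application of the Cauchy--Schwarz inequality turns this fact into the required count. The converse then follows by sorting the codewords, and the coding theorem by the pigeonhole principle.

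Sec.~\ref{sec:preliminaries} sets up notation and two lemmas. Sec.~\ref{sec:bounds} proves the counting bound, Theorem~\ref{theorem:count}, and a matching construction, Lemma~\ref{lemma:slice}. Sec.~\ref{sec:DM} derives the scaling law, Theorem~\ref{theorem:main}. The two preliminary lemmas are proved in Appendixes~\ref{app:letter} and~\ref{app:rate}.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Basic Notation}
Fix a finite alphabet $\set{A}$ and a target probability mass function (pmf) $Q$ on $\set{A}$ whose smallest and largest values satisfy
\begin{align}
  0<\qmin<\qmax. \label{eq:assumption}
\end{align}
Thus $Q$ has full support and is not uniform, as is also assumed in~\cite{kramer2021}. Letters of probability zero may be deleted, since using them makes the divergence infinite, and a uniform target can be matched exactly. We put $\rho=\qmin/\qmax<1$.

The random variables (RVs) $\rv{A}_1,\rv{A}_2,\ldots$ are independent and identically distributed (iid) with pmf $Q$. The string $\rv{A}^n=\rv{A}_1\ldots\rv{A}_n$ takes the value $a^n$ with probability $Q^n(a^n)=\prod_{i=1}^n Q(a_i)$. Appending the letter $u$ to $a^n$ gives the string $a^nu$. A function of a string is \emph{symmetric} if reordering the string does not change its value. The indicator of an event is $1(\cdot)$.

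The entropy of a pmf $P$ and its divergence from a pmf $P'$ are
\begin{align*}
  \entrp{P}&=-\sum_x P(x)\log_2 P(x)\\
  \diverg{P}{P'}&=\sum_x P(x)\log_2\frac{P(x)}{P'(x)}
\end{align*}
where the sums run over the support of $P$. The self-information $-\log_2 Q(\rv{A}_1)$ has mean $\entrp{Q}$, and its standard deviation $\sigma$ is positive by~\eqref{eq:assumption}. Our bounds involve the two constants
\begin{align}
  c_1=\frac{1}{(1-\rho)\sqrt{2\qmin}},\qquad c_2=12\sigma+3. \label{eq:constants}
\end{align}

\subsection{Codebooks and Empirical Probability}
A codebook is a non-empty set $\set{S}\subseteq\set{A}^n$. Its rate is $\Rinfo=\frac1n\log_2|\set{S}|$, and $\US$ denotes the uniform pmf on $\set{S}$. We have
\begin{align}
  \diverg{\US}{Q^n}=\frac{1}{|\set{S}|}\sum_{a^n\in\set{S}}\log_2\frac{1}{|\set{S}|\,Q^n(a^n)}.
  \label{eq:div}
\end{align}
Let $P_1,\ldots,P_n$ be the marginals of $\US$, so that $\bar\pi=\frac1n\sum_{i=1}^nP_i$ is the average empirical pmf of the codewords. Expanding $\log_2Q^n(a^n)$ letter by letter in~\eqref{eq:div} gives (see~\cite[Sec.~III]{schulte2017})
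\begin{align}
  \frac1n\diverg{\US}{Q^n}
  &=-\sum_{a\in\set{A}}\bar\pi(a)\log_2Q(a)-\Rinfo\nonumber\\
  &=\diverg{\bar\pi}{Q}+\left[\entrp{\bar\pi}-\Rinfo\right].
  \label{eq:split}
\end{align}

\subsection{Two Lemmas}
The first lemma limits the effect of one letter on a symmetric function. It adapts the familiar $1/\sqrt m$ bound on the influence of a variable on a symmetric monotone Boolean function of $m$ variables, see~\cite[Ch.~2]{odonnell2014}.

\begin{lemma}\label{lemma:letter}
If $g:\set{A}^{n+1}\to[0,1]$ is symmetric and $u,v$ are distinct letters, then
\begin{align}
  \E{g(\rv{A}^nu)}-\E{g(\rv{A}^nv)}\le\frac{1}{\sqrt{2\qmin(n+1)}}.
  \label{eq:letter}
\end{align}
\end{lemma}

The second lemma is known~\cite[Sec.~III-A]{schulte2022}; we include its proof for completeness.

\begin{lemma}\label{lemma:rate}
If a sequence of codebooks, one for each $n$, has $\frac1n\diverg{\US}{Q^n}\to0$, then $\Rinfo\to\entrp{Q}$.
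\end{lemma}

\section{Bounds for String Probabilities}
\label{sec:bounds}

\subsection{Number of Likely Strings}
Let $N(t)$ be the number of strings $a^n$ with $Q^n(a^n)\ge t$. Since probabilities sum to one, we have $t\,N(t)\le1$. For non-uniform $Q$ one can gain a factor of order $\sqrt n$. Bounds of this order are known as consequences of the Berry--Esseen theorem, see~\cite[Lemma~47]{polyanskiy2010} and~\cite{kontoyiannis2012}. We obtain one directly from Lemma~\ref{lemma:letter}.

\begin{theorem}\label{theorem:count}
If $Q$ satisfies~\eqref{eq:assumption}, then for all $n\ge1$ and $t>0$ we have
\begin{align}
  t\,N(t)\le\frac{c_1}{\sqrt n}. \label{eq:count}
\end{align}
\end{theorem}
\begin{proof}
Choose letters $u,v$ with $Q(u)=\qmin$ and $Q(v)=\qmax$, and apply Lemma~\ref{lemma:letter} to the symmetric function
\begin{align}
  g(a^{n+1})=\min\left\{1,\frac{t\,\qmin}{Q^{n+1}(a^{n+1})}\right\}.
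\end{align}
The left-hand side of~\eqref{eq:letter} is then
\begin{align}
  \sum_{a^n\in\set{A}^n}\Big[\min\{Q^n(a^n),t\}-\min\{Q^n(a^n),\rho t\}\Big].
\end{align}
No summand is negative, and each of the $N(t)$ strings with $Q^n(a^n)\ge t$ contributes $(1-\rho)t$. Hence
\begin{align}
  (1-\rho)\,t\,N(t)\le\frac{1}{\sqrt{2\qmin(n+1)}}
\end{align}
which implies~\eqref{eq:count}.
\end{proof}

\subsection{Strings with Similar Probabilities}
We next show that the order $1/\sqrt n$ in~\eqref{eq:count} is attained for some $t$. The idea is to cut the range of the self-information into short intervals, a standard device called information spectrum slicing~\cite{han2003}.

\begin{lemma}\label{lemma:slice}
For each $n\ge1$ there is a codebook $\set{S}$ with
\begin{align}
  |\set{S}|\,Q^n(a^n)\ge\frac{1}{c_2\sqrt n}\quad\text{for all }a^n\in\set{S}.
  \label{eq:slice}
\end{align}
\end{lemma}
\begin{proof}
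The RV $-\log_2Q^n(\rv{A}^n)$ has variance $n\sigma^2$. By Chebyshev's inequality, it lies within $2\sigma\sqrt n$ of its mean with probability at least $3/4$. Cover this range by $M=\lceil4\sigma\sqrt n\,\rceil$ closed intervals of length one. One of them has probability at least $3/(4M)$. Let $\set{S}$ be the set of $a^n$ for which $-\log_2Q^n(a^n)$ lies in that interval.

The probabilities of any two strings in $\set{S}$ differ by a factor of at most two. Every $a^n\in\set{S}$ therefore satisfies
\begin{align}
  |\set{S}|\,Q^n(a^n)\ge\frac12\Pr[\rv{A}^n\in\set{S}]\ge\frac{3}{8M}\ge\frac{1}{3M}
\end{align}
and we have $3M\le12\sigma\sqrt n+3\le c_2\sqrt n$.
\end{proof}

\section{Divergence for Optimal Matchers}
\label{sec:DM}
A DM has equally likely messages and a one-to-one mapping, so its output pmf is $\US$, where $\set{S}$ is the image of the mapping. As in~\cite{schulte2017,kramer2021}, we optimize over codebooks of all sizes and study
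\begin{align}
  D_n^*=\min_{\emptyset\ne\set{S}\subseteq\set{A}^n}\diverg{\US}{Q^n}.
  \label{eq:Dstar}
\end{align}

\subsection{Converse}
Take any codebook $\set{S}$, put $K=|\set{S}|$, and list the target probabilities $Q^n(a^n)$ of its codewords as $p_1\ge\dots\ge p_K$. At least $j$ strings have probability $p_j$ or more, so Theorem~\ref{theorem:count} gives
\begin{align}
  j\,p_j\le p_j\,N(p_j)\le\frac{c_1}{\sqrt n}.
  \label{eq:rank}
\end{align}
This takes the place of the classical bound $j\,p_j\le1$ for sorted probabilities~\cite{wyner1972}. Substituting~\eqref{eq:rank} into~\eqref{eq:div}, we obtain
\begin{align}
  \diverg{\US}{Q^n}
  &\ge\frac1K\sum_{j=1}^K\log_2\frac{j\sqrt n}{K\,c_1}\nonumber\\
  &=\log_2\frac{\sqrt n}{c_1}+\frac1K\log_2\frac{K!}{K^K}\nonumber\\
  &\ge\frac12\log_2n-\log_2(e\,c_1)
  \label{eq:converse}
\end{align}
where the last step holds because $K^K/K!$ is one term of the power series for $e^K$.

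\subsection{Coding Theorem}
For the codebook of Lemma~\ref{lemma:slice}, each logarithm in~\eqref{eq:div} is at most $\log_2(c_2\sqrt n)$. This codebook thus has
\begin{align}
  \diverg{\US}{Q^n}\le\frac12\log_2n+\log_2c_2.
  \label{eq:coding}
\end{align}

\subsection{Scaling Law}
We arrive at~\cite[Thm.~3]{kramer2021}, with bounds that hold at every block length.

\begin{theorem}\label{theorem:main}
Let $Q$ be a non-uniform pmf with full support on a finite alphabet, and let $c_1,c_2$ be given by~\eqref{eq:constants}. For all $n\ge1$, the smallest divergence of a block DM satisfies
\begin{align}
  -\log_2(e\,c_1)\le D_n^*-\frac12\log_2n\le\log_2c_2.
  \label{eq:main}
\end{align}
Moreover, every sequence of codebooks that attain $D_n^*$ has $\Rinfo\to\entrp{Q}$ as $n\to\infty$.
\end{theorem}
\begin{proof}
The two bounds follow from~\eqref{eq:converse} and~\eqref{eq:coding}. They imply $D_n^*/n\to0$, so Lemma~\ref{lemma:rate} gives the limit of the rates.
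\end{proof}

\begin{example}
The ternary target of~\cite[Example~1]{kramer2021} is proportional to $[1,2^{-1},2^{-8/3}]$. It has $c_1\approx2.72$, $\sigma\approx0.818$, and $c_2\approx12.82$. Hence $D_n^*-\frac12\log_2n$ lies between $-2.9$ and $3.7$ bits for all $n$.
\end{example}

If the messages are bit strings, then $|\set{S}|$ must be a power of two. The converse~\eqref{eq:converse} already covers this case. For the coding theorem, keep any $2^{\lfloor\log_2|\set{S}|\rfloor}$ strings of the codebook of Lemma~\ref{lemma:slice}. This reduces the left-hand side of~\eqref{eq:slice} by a factor of less than two. Theorem~\ref{theorem:main} therefore also holds for such DMs, with one bit added to the upper bound in~\eqref{eq:main}.

\appendices

\section{Proof of Lemma~\ref{lemma:letter}}
\label{app:letter}
Put $m=n+1$ and write $\Delta$ for the left-hand side of~\eqref{eq:letter}. The RVs
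\begin{align}
  \rv{Z}_i=\frac{1(\rv{A}_i=u)}{Q(u)}-\frac{1(\rv{A}_i=v)}{Q(v)},\quad i=1,\dots,m
\end{align}
are independent with mean zero and variance $1/Q(u)+1/Q(v)\le2/\qmin$. Since $g$ is symmetric and the letters are iid, for every $i$ we have
\begin{align*}
  &\E{g(\rv{A}^m)\,\rv{Z}_i}\\
  &\quad=\E{g(\rv{A}^m)\mid\rv{A}_i=u}-\E{g(\rv{A}^m)\mid\rv{A}_i=v}=\Delta.
\end{align*}
Now sum over $i$ and use $\E{\rv{Z}_i}=0$. The Cauchy--Schwarz inequality and $|g-\frac12|\le\frac12$ give
\begin{align}
  m\Delta=\E{\Big(g(\rv{A}^m)-\frac12\Big)\sum_{i=1}^m\rv{Z}_i}
  \le\frac12\sqrt{\frac{2m}{\qmin}}.
\end{align}
Dividing by $m$ proves~\eqref{eq:letter}.

\section{Proof of Lemma~\ref{lemma:rate}}
\label{app:rate}
Entropy is subadditive and concave~\cite[Ch.~2]{cover2006}, so
\begin{align}
  \Rinfo=\frac1n\entrp{\US}\le\frac1n\sum_{i=1}^n\entrp{P_i}\le\entrp{\bar\pi}.
\end{align}
The terms $\diverg{\bar\pi}{Q}$ and $\entrp{\bar\pi}-\Rinfo$ in~\eqref{eq:split} are thus non-negative. Their sum tends to zero by hypothesis, and hence so does each term. Pinsker's inequality~\cite[Lemma~11.6.1]{cover2006}
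\begin{align}
  \Big(\sum_{a\in\set{A}}|\bar\pi(a)-Q(a)|\Big)^2\le(2\ln2)\,\diverg{\bar\pi}{Q}
\end{align}
now gives $\bar\pi\to Q$. Entropy is continuous on a finite alphabet, so $\entrp{\bar\pi}\to\entrp{Q}$ and therefore $\Rinfo\to\entrp{Q}$.

\end{document}
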